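# Dominance, Independence, and Negation: Quantifier Scope Beyond Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A system for quantifier scope disambiguation needs to know when two scopings are equivalent and when one entails the other. Existing classifications of such entailments assume monotonicity, which excludes even *exactly one*. We classify all entailments between the two orders of two numerical quantifiers over finite sets, monotone or not. Up to duality, there are eight families. We also classify the commuting pairs of arbitrary unary quantifiers over all sets below a certain large cardinal, and show that this bound is exact. Both results extend to any number of quantifiers binding the arguments of one predicate. We characterize equivalence, with negation allowed, by a signed partial order. For negation-free sentences whose quantifiers are finite, numerical, and false of the empty set, we prove that swapping adjacent quantifiers is a complete method for entailment.

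## 1 Introduction

Consider the following sentence.

1. *Exactly one line contains some keyword.*

If *exactly one* has wide scope, a single line contains keywords. If *some* has wide scope, there is a keyword that occurs in a single line. The first reading entails the second. With *exactly two* the entailment disappears, since the two lines may contain different keywords.

Facts of this kind underlie quantifier scope disambiguation (QSD). Manshadi, Gildea, and Allen (2013), hereafter **MGA13**, represent a reading as a partial order and predict it from pairwise decisions. Two terms whose orders are equivalent are left incomparable. Their model admits every type of noun phrase, as well as negation and the implicit universal of plurals. This raises three logical questions. Which pairs can be exchanged without changing the meaning? Which exchanges only weaken it? And do the answers for pairs settle the matter for a whole sentence?

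The first two questions have been studied since the 1980s, for monotone quantifiers and in other special cases (Sect. 5). The third becomes delicate with negation:

2. *No line does not contain every keyword.*

As we will see, one reading of (2) has a set of equivalent scopings that no partial order describes.

Our results concern quantifiers with fixed restrictor sets, binding the arguments of a single predicate.

- We list all pairs of finite numerical quantifiers for which one order entails the other (Theorem 1).
- We list all commuting pairs of quantifiers that are false of the empty set, numerical or not, over sets below a large cardinal. From that cardinal on, the list is incomplete (Theorem 2).
- We reduce equivalence of scopings, with any number of arbitrary quantifiers and negations, to commutation of such pairs (Theorem 3).
- We give a complete procedure for entailment between negation-free scopings of finite numerical quantifiers that are false of the empty set (Theorem 4).

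## 2 Task definition

A **quantifier** on a set X is a nonconstant function f from the subsets of X to {0,1}. We write A ∈ f for f(A) = 1. The set X is the restrictor, such as the set of lines. The implicit universal of a plural is *every* on the given collection.

We call f **positive** if ∅ ∉ f. It is **upward** if it is closed under supersets, **downward** if it is closed under subsets, and **monotone** if it is either. A **name** is a quantifier {A : a ∈ A}. The **dual** of f is fᵈ(A) = 1 − f(X∖A).

Let g be a quantifier on Y. A relation R ⊆ X × Y has a row Rₓ ⊆ Y for each x and a column Rʸ ⊆ X for each y. Its two readings are

fg(R) = f({x : Rₓ ∈ g}),  gf(R) = g({y : Rʸ ∈ f}).

We say that f **dominates** g, written f ▷ g, if fg(R) ≤ gf(R) for every R. A relation violating this is a **counterexample**. The quantifiers **commute** if fg = gf. Complementing R shows that f ▷ g iff gᵈ ▷ fᵈ, so we call (gᵈ, fᵈ) the **dual pair** of (f, g).

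A quantifier on a finite set is **numerical** if f(A) depends only on |A|. Its **counts** are the sizes of its members. Examples are *most*, *no*, *exactly three*, *all but two*, and their Boolean combinations. It is **low** if all its counts are below |X|/2. The **parity** quantifiers are *an odd number of* and *an even number of*.

We write [a,b] for an interval of integers. The symbol ⊕ denotes addition modulo 2 and symmetric difference. For a bit e, the set eX is X if e = 1 and ∅ otherwise.

## 3 Our framework

### 3.1 Minors

Partition X into blocks X₁, …, Xᵣ, some possibly empty. The Boolean function

φ(u₁, …, uᵣ) = f(⋃{Xᵢ : uᵢ = 1})

is a **minor** of f. We also apply φ pointwise to subsets of Y. Give every x ∈ Xᵢ the row Bᵢ. If f ▷ g, we obtain

φ(g(B₁), …, g(Bᵣ)) ≤ g(φ(B₁, …, Bᵣ)).  (1)

If f and g commute, Eq. (1) holds with equality.

**Lemma 1** *Let f be positive and not an ultrafilter. If X ∉ f, then u∧¬v or u⊕v is a minor of f. If X ∈ f, then one of*

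u∧v, u∨v, maj(u,v,w), maj(u,¬v,w), u⊕v⊕w

*is a minor of f, where maj is the majority function.*

**Proof.** If X ∉ f, split X into a member of f and its complement. Suppose X ∈ f and neither ∧ nor ∨ is a minor. Then f contains exactly one set from each complementary pair. Up to the order of variables, a ternary minor is therefore determined by how many of its blocks belong to f. The numbers 0, 2, and 3 give the three ternary functions listed. If the number is always 1, then f(A∪B) = f(A) + f(B) for disjoint A and B, so f is an ultrafilter. ∎

### 3.2 Dominance

In this subsection f and g are numerical, with |X| = m, |Y| = n, and counts S ⊆ [0,m] and T ⊆ [0,n].

**Theorem 1** *For numerical quantifiers on finite sets, f ▷ g iff the pair (f, g) or its dual pair satisfies one of the following.*

1. *n = 1 and T = {1}.*
2. *f is upward and T = {n}.*
3. *S = [1,s] for some s, and T = [1,n].*
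4. *T = [0,t−1] for some t, and (t+1)(m − min S) < m.*
5. *T = [0,n−1], and no p, q ∈ S satisfy m−q ≤ p ≤ n(m−q).*
6. *f and gᵈ are low, and their largest counts s and k satisfy (m−2s)(n−2k) > sk.*
7. *f and g are parity quantifiers, and fg(∅) = gf(∅).*
8. *m = 2, S = {1}, and T = [1,n−1].*

Sentence (1) is an instance of item 3. Item 6 includes pairs in which neither quantifier is monotone. For example, *exactly two of the ten* dominates *not exactly eight of the ten*.

We treat low pairs first, then pairs with a monotone member, and then all other pairs.

**Lemma 2** *If f and gᵈ are low, then f ▷ g iff item 6 holds.*

**Proof.** The least size of a nonmember of g is t = n−k, and t > k. The inequality of item 6 fails iff

t(m−2s) ≤ k(m−s), or equivalently, (m−s)(t−k) ≤ ts.  (2)

A counterexample has at least m−s rows outside g, each missing at most k points. It has at least t columns in f, each containing at most s points. Counting the pairs of R in m−s such rows and t such columns gives Eq. (2).

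Conversely, assume Eq. (2). Split X into X₀, X₁ of sizes m−s, s, and split Y into Y₀, Y₁ of sizes t, k. Build R in three steps.

- Give each column in Y₀ exactly s points of X₀, going through X₀ cyclically. By Eq. (2), each row in X₀ receives between t−k and t points.
- Complete each of these rows to size t, going through Y₁ cyclically. This adds t(m−2s) > k pairs, so every column in Y₁ receives a point.
- Let each row in X₁ equal Y₁.

The rows in g are exactly those in X₁. Columns in Y₁ have more than s points, so the columns in f are exactly those in Y₀. Since X₁ ∈ f and Y₀ ∉ g, this is a counterexample. ∎

**Lemma 3** *Each of items 1–5 implies f ▷ g. If g is monotone and f ▷ g, then the pair or its dual satisfies one of items 1–6.*

**Proof.** Fix A ⊆ X of size p, and write z⁺ = max(z,0). There are sets of prescribed sizes c₁, …, cᵣ that cover A, and cover no point outside A more than d times, iff

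Σ cᵢ ≥ p and Σ (cᵢ−p)⁺ ≤ d(m−p).  (3)

Necessity follows by counting. For sufficiency, put min(cᵢ,p) points of the i-th set inside A and the rest outside, going through each part cyclically.

*Upward case: T = [t,n].* Put r = n−t+1 and d = t−1. In a counterexample, the rows in g form a set A ∈ f, and at least r columns are outside f. Any r of these cover A, and cover no other point more than d times. Conversely, any such r columns extend to a counterexample when the other t−1 columns are set to A. So a counterexample exists iff Eq. (3) has a solution with p ∈ S and all cᵢ ∉ S.

For n = 1 there is no solution, which gives item 1. For t = n ≥ 2, Eq. (3) reduces to c₁ ≥ p, so dominance is equivalent to item 2.

Now let t < n, so that r ≥ 2. If some p ≥ 2 has p ∈ S and p−1 ∉ S, then cᵢ = p−1 is a solution. Otherwise S has one of two forms.

- S = [1,s]. If t = 1 or s = m, a solution would have all cᵢ = 0, which is impossible. These cases are item 3 and the dual of item 2. If t ≥ 2 and s < m, a solution is p = s, c₁ = s+1, and all other cᵢ = 0.
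- S = [0,s]. It is optimal to take all cᵢ = s+1. The ratio (s+1−p)/(m−p) is then least at p = s. So there is no solution iff n−t+1 > (t−1)(m−s), that is, iff (m−s+1)(t−1) < n. This is item 4 for the dual pair, whose counts are [n−t+1,n] and [0,m−s−1].

*Downward case: T = [0,t−1].* Put r = t and d = n−t. In a counterexample, the rows in g form a set A ∈ f, and at least t columns are in f. The complements of any t of these cover A, and cover no other point more than d times. Conversely, such columns extend to a counterexample when the others are set to X∖A. So a counterexample exists iff Eq. (3) has a solution with cᵢ = m−qᵢ and p, q₁, …, qₜ ∈ S.

Let l = min S and s = max S. Item 4 says that t(m−l) < l, which rules out Σ cᵢ ≥ p. If t = n, then d = 0, and we may replace every cᵢ by the largest one. In that case dominance is equivalent to item 5.

It remains to consider t < n and t(m−l) ≥ l. Here d ≥ 1, and the following are solutions.

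| Condition | p | q₁ | other qᵢ |
|---|---|---|---|
| m ≤ 2l | l | l | l |
| 2l < m ≤ l+s | l | l | s |
| l+s < m ≤ 2s | s | l | s |

Hence dominance requires 2s < m. It also requires that p = qᵢ = s not be a solution, so t(m−2s) > (n−t)(m−s). With k = n−t, this reads (m−2s)(n−2k) > sk. In particular 2k < n, and item 6 holds. ∎

**Lemma 4** *Suppose f ▷ g and neither is monotone. Then f and gᵈ are low, or the pair or its dual satisfies item 7 or 8.*

**Proof.** We have m, n ≥ 2. Regard the subsets of a set as a vector space over GF(2). We use two facts.

- A permutation-invariant proper subspace consists of ∅ alone, of ∅ and the whole set, or of all even sets. Indeed, any set other than ∅ and the whole set generates a two-element set under permutations and sums.
- An affine numerical quantifier is a parity quantifier. This applies whenever the quantifier is a coset of a subspace V and any two nonmembers differ by an element of V.

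*Parity.* Suppose g(B) = |B| + e modulo 2. For columns C₁, …, Cₙ, dominance says

C₁⊕⋯⊕Cₙ⊕eX ∈ f ⟹ f(C₁)⊕⋯⊕f(Cₙ) = 1⊕e.

Let A ∈ f and D = A⊕eX. If n ≥ 3, use the columns C, C′, C⊕C′⊕D, and let the others be empty. Then f(C)⊕f(C′)⊕f(C⊕C′⊕D) is constant. Taking C′ = ∅ shows that translation by D changes f by a constant. So f(C)⊕f(C′)⊕f(C⊕C′) is constant, and f is affine.

If n = 2 and e = 0, translation by any member of f flips f. Every nonmember is then a sum of two members, so translation by it preserves f. Thus f is linear.

If n = 2 and e = 1, translation by A⊕X preserves f for every A ∈ f. Thus {A⊕X : A ∈ f} is a subspace. Since f is not monotone, either f is a parity quantifier or S = {0,m}. The latter is the dual of item 8.

For two parity quantifiers, each of fg(R) and gf(R) is |R| plus a constant, modulo 2. Dominance then holds iff the constants agree, which is item 7.

By duality, we may now assume that neither quantifier is a parity quantifier. Our assumptions also hold for the dual pair, so each claim below has a dual. Let t be the least size of a nonmember of g.

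*Claim A. The quantifier f does not contain both ∅ and X. Dually, g contains ∅ or Y.*

Otherwise, splitting X at a nonmember gives the minor u∨¬v or u↔v. In the first case, Eq. (1) makes g upward. In the second, g(B) = g(C) implies B⊕C⊕Y ∈ g. Then V = {B⊕Y : B ∈ g} is a subspace, and any two nonmembers differ by an element of V. So g is a parity quantifier. Both outcomes are excluded.

*Claim B. If f contains neither ∅ nor X, then gᵈ is low. Dually, if g contains both ∅ and Y, then f is low.*

Apply Lemma 1. Suppose u⊕v is a minor. Translation by a nonmember of g then maps g into itself, and hence onto itself. So the nonmembers form a subspace. Its three possible forms are excluded by non-monotonicity, Claim A, and the assumption on parity.

Thus u∧¬v is a minor, and B∖C ∈ g whenever B ∈ g and C ∉ g. If t = 0, no member of g can lie inside a nonmember, so g is upward. Hence t ≥ 1.

Suppose t ≤ n/2. Since g is not downward, it has a least count w > t. Choose |B| = w and |C| = t with |B∩C| = min(t, w−t), which is possible because 2t ≤ n. Then t ≤ |B∖C| < w, so B∖C ∉ g. This contradiction shows that t > n/2, that is, gᵈ is low.

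*Claim C. We have X ∉ f. Dually, ∅ ∈ g.*

Otherwise f is positive by Claim A, and has one of the five minors in Lemma 1. The minor ∨ makes g upward. For u⊕v⊕w, the input 111 in Eq. (1) makes g a coset of a subspace V. The input 100 shows that nonmembers differ by elements of V, so g is a parity quantifier.

The other three minors make g closed under intersection. For the two majority functions, this follows by taking ∅ and Y, respectively, as the middle argument. Hence j ∈ T implies j−1 ∈ T whenever 0 < j < n. As g is not monotone, T contains both 0 and n. By Claim B, f is low, contradicting X ∈ f.

*Claim D. The quantifier gᵈ is low. Dually, f is low.*

Suppose not. By Claims B and C, we have ∅ ∈ f, X ∉ f, and 1 ≤ t ≤ n/2.

First, f contains no complementary pair. Such a pair would give the minor ¬(u∧v). Applying it to ∅ and a nonmember of g would give Y ∈ g. Then f would be low by Claim B, and a low quantifier has no complementary pair.

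Since f is not downward, there are 0 < i < j < m with i ∉ S and j ∈ S. Blocks of sizes i, j−i, m−j give a minor with

φ(000) = φ(110) = 1,  φ(100) = φ(001) = φ(111) = 0.

Suppose Y ∈ g. Apply Eq. (1) to (Y,B,C), where C ⊆ B, B ∈ g, and C ∉ g. It gives B∖C ∈ g. So the sizes of nonmembers of g are closed under sums up to n, and they include every positive multiple of t up to n.

By Claim B, f is low, so i < m/2 and neither i nor m−i is in S. Hence ¬(u∨v) is a minor. Applying it to pairs of t-element sets gives [n−2t, n−t] ⊆ T. But this interval contains a positive multiple of t, a contradiction.

Suppose instead that Y ∉ g. Eq. (1) gives φ(Y,C,C′) ∈ g for all nonmembers C and C′. If φ(101) = 0, this set is C∖C′, and two disjoint t-element sets give a contradiction. So φ(101) = 1, and C⊕C′ ∈ g for all nonmembers C and C′.

Eq. (1) also gives φ(B,B′,Y) ∈ g for all members B and B′. Depending on φ(011), this set is B⊕B′ or B∖B′. In the first case g is a subspace whose nonmembers lie in one coset, so g is a parity quantifier. In the second case g is closed under differences. It has a count strictly between 0 and n, since otherwise T = {0}. Taking differences gives 1 ∈ T, and then shows that g is downward. Both outcomes are excluded. ∎

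**Proof of Theorem 1.** For necessity, apply Lemma 3 to the pair if g is monotone, and to the dual pair if f is monotone. Otherwise apply Lemmas 4 and 2.

Sufficiency of items 1–7 was shown in the three preceding proofs. In item 8, fg(R) = 1 means that exactly one of the two rows lies in {∅,Y}. Their symmetric difference is then outside {∅,Y}, so gf(R) = 1. ∎

### 3.3 Independence

We now drop the assumptions that the sets are finite and the quantifiers numerical.

A quantifier is a **filter** if g(B∩C) = g(B)∧g(C), and **additive** if g(B⊕C) = g(B)⊕g(C). It is **finitary** if g(B) depends only on B∩F for some finite F. For nonempty A, let ∀_A be the family of supersets of A. For finite nonempty A, let odd_A be the family of sets meeting A in an odd number of points.

A set is **stationary** for a filter if it meets every member. Call an uncountable cardinal λ **exceptional** if some filter on λ

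- contains the complement of every singleton,
- is closed under intersections of fewer than λ members, and
- has no κ pairwise disjoint stationary sets, for some κ < λ.

A set is **small** if its size is below every exceptional cardinal. We use two classical facts (Jech, 2003, Chapters 10 and 22). First, exceptional cardinals are weakly inaccessible, by Ulam's theorem. Thus all sets of size at most ℵ_ω, for example, are small. Second, if a set carries a countably complete nonprincipal ultrafilter, its size is at least a measurable cardinal. Measurable cardinals are exceptional, so such a set is not small.

**Theorem 2** *Positive quantifiers f and g on small sets commute iff, after possibly exchanging them, one of the following holds.*

1. *f is a name.*
2. *f is an ultrafilter and g is finitary.*
3. *f = ∀_A, and g is a filter closed under intersections of |A| members.*
4. *fᵈ and gᵈ are as in item 3.*
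5. *f = odd_A and g is additive.*

*On any two sets that are not small, there is a commuting positive pair outside this list.*

Call Z **null** for g if g(B) = g(B′) whenever B⊕B′ ⊆ Z. The null sets form a proper ideal.

**Lemma 5** *Let g be a quantifier on a small set. If countable unions of null sets are null, and there is no infinite family of disjoint non-null sets, then g is finitary.*

**Proof.** The algebra of sets modulo null sets has no infinite disjoint family, so it is finite. Partition the domain into representatives of its atoms. The non-null subsets of each block form a countably complete ultrafilter, which must be principal. Removing the generating point of each block leaves a null set. ∎

**Proof of Theorem 2.** Sufficiency follows from the definitions. For item 2, recall that ultrafilters respect finite Boolean combinations. For necessity, suppose that f and g commute.

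*Step 1: one quantifier is an ultrafilter.* Say f is one. If it is principal, item 1 holds. Otherwise it is not countably complete, so X has a partition X₀, X₁, … with no block in f. This induces a nonprincipal ultrafilter U on the indices. Giving the points of Xᵢ the row Bᵢ yields

g(lim_U Bᵢ) = lim_U g(Bᵢ),  (4)

where limits of sets are taken pointwise.

Suppose Z₀, Z₁, … are disjoint and non-null for g. Choose Bᵢ ∈ g and B′ᵢ ∉ g that differ only inside Zᵢ. The two sequences have the same limit, contradicting Eq. (4).

Next suppose the Zᵢ are increasing and null, and B⊕B′ ⊆ ⋃Zᵢ. The sets B⊕((B⊕B′)∩Zᵢ) all have value g(B) and converge to B′. So g(B′) = g(B) by Eq. (4). Lemma 5 now gives item 2.

*Step 2: the remaining pairs have the same kind.* Assume that neither quantifier is an ultrafilter. Equality in Eq. (1) says that g preserves every minor of f. Since g(∅) = 0, it also preserves functions obtained from these by composition and substitution of 0.

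If g preserves u∧¬v, it preserves ∧. It is then upward, contains Y, and preserves complements, so it is an ultrafilter. The same follows for maj(u,¬v,w) by setting w = 0. If g preserves maj, it preserves ∧, hence contains Y, and hence preserves ∨. Again it is an ultrafilter.

By Lemma 1, g is therefore a filter, the dual of a filter, or additive. By symmetry, so is f. If f is a filter, it has the minor ∧, because it is not an ultrafilter. Then g is a filter too, and the dual case is the same. If f is additive, the minor from Lemma 1 is a sum, and g is additive too.

*Step 3: both are additive.* Call a sequence of disjoint sets A₀, A₁, … *bad* for f if no Aᵢ is in f but their union is. Suppose f and g have bad sequences (Aᵢ) and (Bⱼ). For R = ⋃_{i<j} Aᵢ×Bⱼ, additivity gives fg(R) = 1 and gf(R) = 0. So one quantifier, say f, has no bad sequence.

A set is null for f iff none of its subsets is in f. Countable unions of null sets are therefore null. An infinite family of disjoint non-null sets would give disjoint members A₀, A₁, … of f. After dropping A₀ if necessary, their union is in f. Merging them in consecutive pairs then gives a bad sequence. So f is finitary by Lemma 5, and item 5 holds.

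*Step 4: both are filters.* The case of their duals follows by duality. If one filter is ∀_A, commutation is exactly the condition in item 3. Suppose neither has this form.

Let κ be the least size of a subfamily of f whose intersection is outside f. Define λ likewise for g. Both are infinite, and we may assume κ ≤ λ. Choose a decreasing sequence (A_α), α < κ, in f, with intersection A* ∉ f. Choose (B_β), β < λ, and B* likewise for g. For x ∉ A*, let a(x) be the least α with x ∉ A_α. Define b(y) likewise for y ∉ B*.

Suppose κ = λ. Give x the row B_{a(x)} if x ∉ A*, and the row Y otherwise. Then fg(R) = 1. For y ∉ B*, the column Rʸ meets A_{b(y)} exactly in A*, so it is outside f. Hence gf(R) = 0, a contradiction. Thus κ < λ.

Suppose g has disjoint stationary sets C_α for α < κ. Give each y ∈ C_α the column A_α, and give all other y the column X. Then gf(R) = 1. The row of any x ∉ A* misses some C_α, so it is outside g. Hence fg(R) = 0, again a contradiction.

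Now consider D = {E ⊆ λ : B* ∪ b⁻¹(E) ∈ g}. This is a proper filter closed under intersections of fewer than λ members. It contains every final segment of λ. Disjoint stationary sets for D pull back to disjoint stationary sets for g, so λ is exceptional. The range of b belongs to D and so has size λ. Therefore |Y| ≥ λ, contradicting smallness.

*Step 5: the bound is exact.* Let D and κ witness that λ is exceptional. As λ is weakly inaccessible, we may take κ infinite and regular. Let f be the filter on κ generated by final segments. We show that f and D commute.

If all rows from some point on are in D, so is their intersection. Every column indexed by that intersection is in f. Thus f ▷ D.

Conversely, suppose the columns in f form a set in D. That set is the increasing union of the sets

E_α = {y : Rʸ contains every ordinal from α up to, but not including, κ}.

Fewer than κ of the disjoint sets E_α ∖ ⋃_{β<α} E_β are stationary. By regularity, their indices are bounded by some α₀ < κ. The union of the others is nonstationary, since κ < λ. So E_{α₀} ∈ D, and all rows from α₀ on are in D.

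Both filters contain every cofinite set. Hence neither is finitary, of the form ∀_A, or dual to some ∀_A, and the pair is outside the list. Taking λ to be the least exceptional cardinal, we can transfer the pair to any two sets that are not small by ignoring the additional points. ∎

The real line is small under the continuum hypothesis. It is not small if the continuum is real-valued measurable, which is consistent if a measurable cardinal is (Solovay, 1971). Under that consistency assumption, ZFC does not decide whether the list is complete for quantifiers over the reals.

### 3.4 Many quantifiers and negation

Fix quantifiers f₁, …, f_N on arbitrary sets X₁, …, X_N, and any number of negations. A **scoping** is a linear order of these terms, outermost first. It is evaluated on a relation R ⊆ X₁×⋯×X_N, with fᵢ binding the i-th argument. We write π ⊨ σ if every R that makes π true makes σ true. Two scopings are **equivalent** if each entails the other.

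Let eₖ be the value on R = ∅ of the part of a scoping that starts at position k. After the last position, put eₖ = 0. If position k holds f on X, replace f by the positive quantifier

f*(A) = f(A ⊕ eₖ₊₁X) ⊕ eₖ.

Then delete the negations. By induction from the inside, the original part starting at k equals eₖ ⊕ the rewritten part. We call the result the **normal form**, and e₁ its **sign**.

**Lemma 6** *Let π and σ be orders of the same positive quantifiers, without negation. If π ⊨ σ, this remains true after deleting any set of quantifiers from both.*

**Proof.** To delete fⱼ, choose A ∈ fⱼ. Given a relation R′ on the other arguments, let R hold iff xⱼ ∈ A and R′ holds. By positivity, the condition xⱼ ∈ A can be moved out through every quantifier inside fⱼ. Thus fⱼ is applied to A when the rest of its scope is true, and to ∅ otherwise. Each order on R therefore equals its shortened order on R′. ∎

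**Theorem 3** *Two scopings of the same quantifiers and negations are equivalent iff their normal forms have the same sign and the same quantifiers f₁\*, …, f_N\*, and every pair of these that they order differently commutes.*

**Proof.** Suppose the scopings are equivalent. The empty relation shows that their signs agree. Any order of positive quantifiers is true of a product A₁×⋯×A_N iff each Aᵢ belongs to the i-th quantifier. A product of nonempty families determines its factors, so the normalized quantifiers agree. Lemma 6, applied in both directions, shows that every inverted pair commutes.

Conversely, one order can be turned into the other by adjacent swaps of inverted pairs. Swapping adjacent commuting quantifiers preserves truth values in every context. ∎

With N = 2, this reduces commutation of arbitrary quantifiers to the positive case. Theorems 2 and 3 together thus determine every commuting pair on small sets.

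### 3.5 Entailment among many quantifiers

Suppose f immediately precedes g in a scoping. Call their swap **safe** if they commute, or if f ▷ g and all quantifiers before f are upward. To **sort** π into σ, move the first quantifier of σ to the front by adjacent swaps, then move the second into second place, and so on.

**Theorem 4** *Let π and σ be negation-free scopings of N positive numerical quantifiers on finite sets. Then π ⊨ σ iff every swap made in sorting π into σ is safe.*

Entailment is therefore decided by checking at most N(N−1)/2 swaps against Theorem 1.

**Proof.** A safe swap preserves truth, which gives one direction. For the other, we may disregard quantifiers on one-point sets, since they are upward and commute with everything.

Write ∃ for counts [1,m] and ∀ for counts {m}. Call a quantifier *bounded* if its counts are [1,s] with s < m. Let O be *exactly one* on two points. By Theorem 1, the positive dominant pairs are

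(∃, upward), (upward, ∀), (bounded, ∃), (odd, odd), (O, *some but not all*).

Suppose π ⊨ σ, and write π = αqβ and σ = qγ. By Lemma 6, αβ ⊨ γ, and each quantifier in α dominates q. We prove two statements:

(a) Moving q to the front uses only safe swaps.

(b) If q is not upward, then αβ and γ are equivalent.

These suffice. If q is upward, the remaining swaps are safe by induction. Otherwise they are commutations by Theorem 3. Below, a *slice* is the relation obtained by fixing the variable of q.

*Case 1: q is upward.* If all quantifiers in α are upward, (a) is immediate. Otherwise q = ∃, and each quantifier in α is existential or bounded. If only one is bounded, its swap with q has only existentials before it, and the other swaps are commutations.

It remains to rule out two bounded quantifiers. Suppose f precedes g in α, with counts [1,s] on X and [1,s′] on Y. By Lemma 6, delete everything except f, g, and q. Choose distinct x₀, …, xₛ ∈ X, a point y₀ ∈ Y, and W ⊆ Y∖{y₀} of size s′. Use the two slices

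R₁ = {x₀, …, xₛ}×{y₀},  R₂ = {(x₀,y₀)} ∪ ({x₁, …, xₛ}×W),

and let all other slices be empty. Their union has exactly one row in g, so π is true. Each of R₁ and R₂ has s+1 rows in g, so fg is false on every slice.

If σ instead places g before f, then f ▷ g. By the list, f = O and s′ = |Y|−1. No column of R₁ is in O, and every column of R₂ is. So gf is also false on every slice. Either way σ is false, a contradiction.

*Case 2: q is not upward, and commutes with every quantifier in α.* Then (a) holds, and qαβ ⊨ qγ. Suppose some R₀ makes γ true and αβ false. Choose R₁ making αβ true, and hence γ true. Choose E ⊆ E′ with E ∈ q and E′ ∉ q. Use the slice R₁ on E, the slice R₀ on E′∖E, and empty slices elsewhere. Then qαβ is true and qγ is false. This contradiction proves (b).

*Case 3: q is not upward, and fails to commute with some quantifier in α.* By the list, q is *some but not all* on at least three points, and every quantifier in α is O. Two copies of O compose to *odd* on four points, which does not dominate q. By Lemma 6, α therefore consists of a single O. This gives (a).

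Suppose R₀ makes γ true and Oβ false. Choose R₁ making Oβ true, and hence γ true. At the two points of O, the values of β are equal under R₀ and different under R₁. So R₀ and R₁ give β different values at exactly one of these points.

Use R₀ as one slice and R₁ as all the others. Then qβ holds at exactly one point of O, so π is true. But γ holds on every slice, so σ is false. This proves (b). ∎

## 4 Consequences for scope disambiguation

**Partial orders.** In a normal form, draw an edge from each quantifier to each later one with which it does not commute, and take the transitive closure. By Theorem 3, the equivalent orders of the normalized quantifiers are exactly the linear extensions of this partial order. A reading is thus identified by its sign, its normalized quantifiers, and a partial order. With positive quantifiers and no negation, the first two are fixed. In that setting the representation of MGA13 is exact.

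**Negation.** A partial order on the original terms is not exact in general. For sentence (2), with at least two keywords, we have:

| Scoping | Meaning |
|---|---|
| *no* > *not* > *every* | ∀x∀y R(x,y) |
| *every* > *no* > *not* | ∀x∀y R(x,y) |
| *no* > *every* > *not* | ∀x∃y R(x,y) |

A partial order that admits the first two scopings can require only *no* > *not*. It therefore admits the third.

**Non-numerical quantifiers.** Unless P = NP, Theorem 1 has no efficiently checkable extension to quantifiers given by lists of their members. Let g be *fewer than t* on 2t points, and let f be arbitrary. The covering argument for the downward case of Lemma 3 still applies, and its bound on repeated coverage is now automatic. So a counterexample exists iff some t+1 members of f, repetitions allowed, have empty intersection. Taking complements gives Set Cover. Deciding dominance is therefore coNP-hard.

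## 5 Related work

Westerståhl (1986) characterized dominance for upward quantifiers on finite sets; see also van Benthem (1989). Ben-Avi and Winter (2004; 2009) added downward quantifiers, obtaining counting conditions of the kind in items 4 and 6. We make no claim of novelty for the part of Theorem 1 in which both quantifiers are monotone. Altman et al. (2005) treat upward quantifiers on countable sets, and Engström (2026) studies uncountable sets through completeness under chains. The use of decreasing chains in Step 4 is close to their arguments. To our knowledge, Theorem 1 is the first complete classification for finite numerical quantifiers that does not assume monotonicity.

Zimmermann (1993) characterized the quantifiers that commute with all others, and Westerståhl (1996) those that commute with themselves. The finite case of Theorem 2 is known from work on judgment aggregation and polymorphisms (Dokow and Holzman, 2009; Chase and Filmus, 2023). Our contribution there is the classification of arbitrary pairs on infinite sets, with its exact bound. Lemma 1 is a standard fact about Boolean functions, combined with the three-block test for ultrafilters (Galvin and Horn, 1970). Step 1 resembles Mazur's (1952) work on sequential continuity. Step 5 is an analogue for filters of Kunen's commuting ultrapowers lemma.

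Normalizing a prefix and testing it on products are techniques of Keenan (1992; 1993) and Westerståhl (1994), and Theorem 3 is a short application of them. Describing commutation classes by partial orders goes back to the theory of partially commuting words (Cartier and Foata, 1969). Koller and Thater (2010) compute weakest readings by rewriting, as an approximation to entailment. Theorem 4 identifies a non-monotone fragment in which such rewriting loses nothing.

## 6 Summary and future work

We have classified dominance for finite numerical quantifiers, and commutation for arbitrary quantifiers on small sets. For one predicate with fixed restrictors, these classifications determine all equivalences between scopings over small sets. They also determine all entailments between negation-free scopings of positive finite numerical quantifiers.

We have not settled non-monotone dominance on infinite sets, or entailment between general scopings whose normal forms have different signs or quantifiers. Nor do our results cover restrictors that depend on other variables, such as nested noun phrases or plurals whose collection takes scope separately. MGA13 annotate both constructions, which makes them the natural next case.

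## References

Alon Altman, Ya'acov Peterzil, and Yoad Winter. 2005. Scope dominance with upward monotone quantifiers. *Journal of Logic, Language and Information*, 14.

Gilad Ben-Avi and Yoad Winter. 2004. Scope dominance with monotone quantifiers over finite domains. *Journal of Logic, Language and Information*, 13.

Gilad Ben-Avi and Yoad Winter. 2009. Scope dominance with generalized quantifiers. In *Languages: From Formal to Natural*, LNCS 5533, pages 36–44.

Johan van Benthem. 1989. Polyadic quantifiers. *Linguistics and Philosophy*, 12.

Pierre Cartier and Dominique Foata. 1969. *Problèmes combinatoires de commutation et réarrangements*. Springer.

Gilad Chase and Yuval Filmus. 2023. Generalized polymorphisms. arXiv:2305.10073.

Elad Dokow and Ron Holzman. 2009. Aggregation of binary evaluations for truth-functional agendas. *Social Choice and Welfare*, 32.

Fredrik Engström. 2026. Generalized quantifiers: Scope dominance and branching. arXiv:2609.31243.

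Fred Galvin and Alfred Horn. 1970. Operations preserving all equivalence relations. *Proceedings of the American Mathematical Society*, 24.

Thomas Jech. 2003. *Set Theory*, third edition. Springer.

Edward Keenan. 1992. Beyond the Frege boundary. *Linguistics and Philosophy*, 15.

Edward Keenan. 1993. Natural language, sortal reducibility and generalized quantifiers. *Journal of Symbolic Logic*, 58.

Alexander Koller and Stefan Thater. 2010. Computing weakest readings. In *Proceedings of ACL*.

Mehdi Manshadi, Daniel Gildea, and James Allen. 2013. Plurality, negation, and quantification: Towards comprehensive quantifier scope disambiguation. In *Proceedings of ACL*, pages 64–72.

Stanisław Mazur. 1952. On continuous mappings on Cartesian products. *Fundamenta Mathematicae*, 39.

Robert Solovay. 1971. Real-valued measurable cardinals. In *Axiomatic Set Theory*. American Mathematical Society.

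Dag Westerståhl. 1986. On the order between quantifiers. In *Logic and Abstraction*. Acta Universitatis Gothoburgensis.

Dag Westerståhl. 1994. Iterated quantifiers. In *Dynamics, Polarity, and Quantification*. CSLI.

Dag Westerståhl. 1996. Self-commuting quantifiers. *Journal of Symbolic Logic*, 61.

Thomas Ede Zimmermann. 1993. Scopeless quantifiers and operators. *Journal of Philosophical Logic*, 22.
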